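\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}{\operatorname*{av}}
\newcommand{\vt}{\vartheta}
\newcommand{\hvt}{\widehat{\vartheta}_n}
\newcommand{\tvt}{\widetilde{\vartheta}_n}
\newcommand{\proofend}{\hfill$\Box$}
\numberwithin{equation}{section}
\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
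\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Minimax estimation of Gaussian AR($p$) processes\\
with arbitrary roots using random scaling,\\
and the suboptimality of LSE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider an autoregressive process of order $p$, started from zero, with
Gaussian innovations of known variance and no restriction on its characteristic
roots. The error of an estimator is scaled by the square root of the observed
information matrix. We prove that, for every sample size $n>p$, the minimax mean
squared norm of the scaled error is of order $p$. The least squares estimator
does not attain this rate: for $p\geq2$ its worst-case risk is of order
$\min(n,p\log p)$. The optimal estimator is constructed by means of potential
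theory in the unit disc. We do not claim that it can be computed efficiently.
\end{abstract}

\section{Introduction}

The behaviour of the Least Squares Estimator (LSE) of the parameters of an
AutoRegressive (AR) process depends on the location of the characteristic roots.
The stable, explosive and unit root cases were treated by Mann and Wald
\cite{MW}, Anderson \cite{And} and Chan and Wei \cite{CW}, respectively, and Lai
and Wei \cite{LW} proved strong consistency for all roots. The rates of
convergence vary from case to case and involve the unknown parameters. For
inference one therefore uses a random scaling computed from the observations,
see Jeganathan \cite{Jeg}, Monsour \cite{Mon} and H\"ausler and Luschgy
\cite[Chapter 9]{HL}. With such a scaling, Barczy, Ned\'enyi and Pap \cite{BNP}
obtained mixing convergence of the LSE for supercritical Gaussian AR(2)
processes whose roots are real and have different moduli.

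In these results both the parameter and the estimator are fixed in advance. We
ask how small a randomly scaled error can be made for all parameters at once,
and whether the LSE achieves this.

Let $(Z_k)_{k\geq1}$ be independent $\mathcal N(0,\sigma^2)$ random variables,
where $\sigma>0$ is known. For $p\geq1$ and
$\vt=(\vt_1,\ldots,\vt_p)^\top\in\RR^p$, let
\begin{equation}\label{AR}
 X_k=\vt_1X_{k-1}+\cdots+\vt_pX_{k-p}+Z_k,\quad k\geq1,
 \qquad X_k=0,\quad k\leq0 .
\end{equation}
We observe $X_1,\ldots,X_n$, where $n\geq p+1$. The observed information matrix
and the associated loss are
\[
 \bG_n:=\sigma^{-2}\Big(\sum_{k=1}^nX_{k-i}X_{k-j}\Big)_{i,j=1}^p,
 \qquad
 L_n(\vt',\vt):=\|\bG_n^{1/2}(\vt'-\vt)\|^2 .
\]
Thus $\sigma^2L_n(\vt',\vt)$ is the sum of the squared errors made by $\vt'$ in
the conditional means of $X_1,\ldots,X_n$. In a Gaussian regression with $p$
fixed regressors, the LSE is minimax for this loss and its risk equals $p$.

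We show that in the model \eqref{AR} the minimax risk over the whole of $\RR^p$
is still of order $p$, for every $n\geq p+1$ (Theorem \ref{main}). The roots may
be stable, explosive or on the unit circle, and they may be multiple or
arbitrarily close to each other. We also show that the LSE, which is the maximum
likelihood estimator here, does not have the optimal order. At a unit root of
multiplicity $p$, with $p$ large, its loss is at least of order
$\min(n,p\log p)$ (Theorem \ref{LSE}). Consequently, the conditional means can be
estimated consistently, uniformly in $\vt$, as soon as $n/p\to\infty$, whereas
the LSE needs $n/(p\log p)\to\infty$.

Both results come from regarding the innovations as the coefficients of a random
polynomial. A change of the parameter multiplies this polynomial by a rational
function. Where many characteristic roots cluster near the unit circle, this
function can move zeros of the polynomial from inside the unit disc to their
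mirror images outside. This reduces the sum of squares, and the LSE exploits it.
The operation leaves a trace: the residual polynomial becomes abnormally large
on certain curves surrounding the clusters. Our estimator chooses the parameter
whose residuals look most like white noise, on these curves as well as on the
circle. The main difficulty is that the curves depend on the parameter. We
derive them from a constrained equilibrium problem, and prove that two
parameters which both fit the data give almost the same curves.

Section \ref{prelim} rewrites the problem in terms of polynomials. Section
\ref{results} states the results, Section \ref{disc} compares them with earlier
work, and Section \ref{proofs} contains the proofs. Two appendices recall the
Brascamp--Lieb inequality and some facts from potential theory.

By $c$ and $C$ we denote positive absolute constants, which may change from line
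to line. We write $\DD$ for the open unit disc, $\TT$ for its boundary, and
$\log^+:=\max(\log,0)$. A polynomial is identified with its coefficient vector,
and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and
inner product. For a power series $h$, the sum of its terms of degree less than
$n$ is denoted by $[h]_n$.

\section{Preliminaries on LSE}\label{prelim}

Put $X(z):=\sum_{k=1}^nX_kz^{k-1}$, and for $\vt\in\RR^p$ let
\[
 \phi_\vt(z):=1-\vt_1z-\cdots-\vt_pz^p,\qquad Z_\vt:=[\phi_\vt X]_n .
\]
The coefficients of $Z_\vt$ are the residuals at $\vt$. Under $\PP_\vt$ they are
$Z_1,\ldots,Z_n$. The zeros of $\phi_\vt$ in $\DD$ are the reciprocals of the
explosive characteristic roots. The regressors span the space
\[
 V:=\{[qX]_n: q\in\RR[z],\ \deg q\leq p,\ q(0)=0\},
\]
which is determined by the observations. The LSE $\hvt$ minimizes
$\|Z_\vt\|^2$.

\begin{Lem}\label{basic}
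Suppose that $X_1\neq0$, which holds almost surely. Then $\bG_n$ is invertible,
the LSE is unique, and for all $\vt,\vt'\in\RR^p$ we have
$Z_{\vt'}-Z_\vt\in V$ and
\[
 \sigma^2L_n(\vt',\vt)=\|Z_{\vt'}-Z_\vt\|^2,\qquad
 \sigma^2L_n(\hvt,\vt)=\|Z_\vt\|^2-\min_{v\in V}\|Z_\vt+v\|^2 .
\]
Further, for $v=[qX]_n\in V$ there is a real polynomial $r$ of degree less than
$p$ such that
\begin{equation}\label{rel}
 \phi_\vt v=qZ_\vt+z^nr .
\end{equation}
\end{Lem}

\section{The minimax rate using random scaling}\label{results}

Our main result is the following.

\begin{Thm}\label{main}
Consider the model \eqref{AR} with Gaussian innovations of known variance and
zero initial values. There are absolute constants $c,C>0$ such that the
following hold for all $p\geq1$ and $n\geq p+1$.
\begin{enumerate}
\item[\rm(i)] There is an estimator $\tvt$ such that
\[
 \sup_{\vt\in\RR^p}\EE_\vt\exp\Big\{\frac{L_n(\tvt,\vt)}{Cp}\Big\}\leq2 .
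\]
In particular, $\sup_{\vt\in\RR^p}\EE_\vt L_n(\tvt,\vt)\leq Cp$.
\item[\rm(ii)] Every estimator $\vt^*_n$ satisfies
$\sup_{\vt\in\RR^p}\EE_\vt L_n(\vt_n^*,\vt)\geq cp$.
\end{enumerate}
\end{Thm}

The estimator $\tvt$ is defined in Step 4 of the proof. By Markov's inequality,
it yields confidence regions that need no information about the roots.

\begin{Cor}
Under the conditions of Theorem \ref{main}, for every $\vt\in\RR^p$ and
$\beta\in(0,1)$, the ellipsoid
\[
 \big\{u\in\RR^p:(\tvt-u)^\top\bG_n(\tvt-u)\leq Cp\log(2/\beta)\big\}
\]
contains $\vt$ with $\PP_\vt$-probability at least $1-\beta$.
\end{Cor}

Next we turn to the LSE.

\begin{Thm}\label{LSE}
Suppose that the conditions of Theorem \ref{main} hold and $p\geq2$.
\begin{enumerate}
\item[\rm(i)] If $\phi_\vt(z)=(1-z)^p$, then, with probability at least
$1-C/\log p$,
\[
 L_n(\hvt,\vt)\geq\big(1-p^{-cp/n}\big)\,\sigma^{-2}\sum_{k=1}^nZ_k^2-1 .
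\]
\item[\rm(ii)] We have
\[
 c\min(n,p\log p)\leq\sup_{\vt\in\RR^p}\EE_\vt L_n(\hvt,\vt)
 \leq C\min(n,p\log p).
\]
\end{enumerate}
\end{Thm}

\begin{Rem}
Let $p\to\infty$ in such a way that $n/p\to\infty$ and $n/(p\log p)\to0$. Then
$L_n(\tvt,\vt)/n\to0$ in mean, uniformly in $\vt$. At the unit root of
multiplicity $p$, however, Theorem \ref{LSE} and Lemma \ref{basic} give
$L_n(\hvt,\vt)/n\to1$ and $\|Z_{\hvt}\|^2/(n\sigma^2)\to0$ in probability. So the
LSE fits almost all of the noise, although the number of parameters is
negligible compared with the sample size.
\proofend
\end{Rem}

\begin{Rem}
For fixed innovations with $Z_1\neq0$, the loss of the LSE is a continuous
function of $\vt$. Letting $t\to1$ in $\phi_\vt(z)=(1-tz)^p$ and using Fatou's
lemma, we see that for large $p$ the lower bound in part (ii) of Theorem
\ref{LSE} remains true if the supremum is restricted to subcritical processes,
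or to supercritical ones.
\proofend
\end{Rem}

\section{Discussion on related results}\label{disc}

Barczy, Ned\'enyi and Pap \cite{BNP} take $p=2$ and, up to the factor $\sigma$,
use the scaling $(\operatorname{diag}\bG_n)^{-1/2}\bG_n$. Their limit law is
concentrated on a line, so it describes one linear combination of the two
errors. The scaling $\bG_n^{1/2}$ controls all directions. Limit laws of the LSE
with this scaling and a fixed $\vt$ are given by Jeganathan \cite{Jeg} and
Monsour \cite{Mon}; the completeness of Monsour's proof is questioned in
\cite[Section 4]{BNP}. We use none of these results. Our theorems are
non-asymptotic and do not assert convergence in distribution or mixing
convergence.

The usual non-asymptotic tool for the scaled error of the LSE is the
self-normalized inequality of Abbasi-Yadkori, P\'al and Szepesv\'ari \cite{APS},
whose bound contains $\log\det(\bI+\bG_n)$. For a fixed $\vt$ and large $n$, this
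term is of order $n$ in the supercritical case and of order $p^2\log n$ at a
unit root of multiplicity $p$. Finite-sample bounds for the LSE were obtained by
Gonz\'alez and Rojas \cite{GR} for stable AR processes, and by Simchowitz et
al.\ \cite{Sim} and Sarkar and Rakhlin \cite{SR} for linear systems. The last
paper allows explosive roots, with constants depending on the Jordan form.

Some use of the structure of \eqref{AR} is necessary. Chen, Qian, Rakhlin and
Zhivotovskiy \cite{CQRZ} show that for general predictable regressors of
dimension at least two, the expected loss of the LSE can grow linearly in $n$.
The LSE can even be inconsistent for vector autoregressions with a common
explosive root, see Phillips and Magdalinos \cite{PM}. We are not aware of an
earlier determination of the minimax rate over all roots, or of an estimator
improving on the worst-case order of the LSE.

Several ideas in the proof are borrowed. Selecting a model by requiring its
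residuals to resemble noise on many scales is in the spirit of Davies and Kovac
\cite{DK}. Equilibrium problems with an upper constraint go back to Rakhmanov
\cite{Rak}, and the stopping time domains of Step 2 are standard in function
theory, see Garnett \cite{Gar}. The Gaussian smoothing in Step 3 is the
PAC-Bayesian device used by Audibert and Catoni \cite{AC} and Oliveira
\cite{Oli}. The logarithm in Theorem \ref{LSE} reflects the density of zeros of
random polynomials near $\TT$, computed by Shepp and Vanderbei \cite{SV}.

We do not treat an unknown variance, non-Gaussian innovations or non-zero
initial values. Our constants are large, and we do not know whether the rate $p$
can be attained by an efficiently computable estimator.

\section{Proofs}\label{proofs}

\noindent\textbf{Proof of Lemma \ref{basic}.}
Rows $2,\ldots,p+1$ of the design matrix $(X_{k-j})_{k,j}$ form a triangular
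matrix with diagonal entries $X_1$. The coefficients of $Z_\vt-Z_{\vt'}$ are
$\sum_j(\vt'_j-\vt_j)X_{k-j}$, $k=1,\ldots,n$, which gives the first formula.
The second follows since $Z_\vt-Z_{\hvt}$ is the orthogonal projection of
$Z_\vt$ onto $V$. Finally, $\phi_\vt v-qZ_\vt$ is divisible by $z^n$ and has
degree less than $n+p$.
\proofend

\medskip
From now on we take $\sigma=1$, as we may after dividing the observations by
$\sigma$. Let $m$ be arc length on $\TT$, normalized by $m(\TT)=n$. An integral
with no measure indicated is taken with respect to $m$, and $|J|:=m(J)$. Thus
$\int|v|^2=n\|v\|^2$ for polynomials $v$. Put
\[
 P(z,\xi):=\frac{1-|z|^2}{|z-\xi|^2},\qquad
 P[h](z):=\frac1n\int P(z,\cdot)h ,
\]
\[
 y(z):=n\log\frac1{|z|},\qquad s(z):=\Big(\sum_{k=0}^{n-1}|z|^{2k}\Big)^{1/2}.
\]
By $\Delta$ we mean the distributional Laplacian divided by $2\pi$, and $A$
denotes area measure. On $\DD$, the function $s^2$ is comparable with
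$\min(n,1/(1-|z|))$, and
\begin{equation}\label{s}
 n\leq C(1+y)s^2,\qquad \Delta\log s\leq C(1-|z|^2)^{-2}.
\end{equation}
The second bound holds because $s^2=(1-|z|^{2n})/(1-|z|^2)$ and
$\log(1-|z|^{2n})$ is superharmonic.

Under $\PP_\vt$, the real and imaginary parts of $Z_\vt(z)$ are centred Gaussian
variables whose variances add up to $s(z)^2$. Hence
\begin{equation}\label{mom}
 \EE_\vt\exp\Big\{\frac{|Z_\vt(z)|^2}{4s(z)^2}\Big\}\leq C,\qquad
 \EE_\vt\exp\Big\{\frac12\Big|\log\frac{|Z_\vt(z)|}{s(z)}\Big|\Big\}\leq C .
\end{equation}
We say that a random variable $\xi\geq0$ is \emph{of order $p$} if
$\EE\exp\{\xi/(Cp)\}\leq C$. By Jensen's inequality, the right-hand side can then
be replaced by $2$ after increasing $C$. A sum of boundedly many such variables
is of order $p$. So is $\int\xi(z)\dd\nu(z)$, provided that $\nu$ is a
non-random measure of mass at most $Cp$, $\xi(z)\geq0$ and
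$\EE e^{\xi(z)/4}\leq C$ for all $z$.

\medskip
\noindent\textbf{Proof of part (i) of Theorem \ref{main}.}
Put $\gamma:=2^{-11}$. If $n<64p/\gamma$, then the LSE will do, since its loss
is at most $\|Z_\vt\|^2$. So suppose that $n\geq64p/\gamma$. The proof has seven
steps. In Steps 1--5 we fix $\vt$ and write $\phi:=\phi_\vt$ and $Z:=Z_\vt$. The
objects constructed in Steps 1 and 2 do not depend on the observations.

\smallskip
{\sl Step 1 (an envelope of $\log|\phi|$):}
Consider the functions $\lambda$ on $\TT$ with $0\leq\lambda\leq\gamma$ and
$\int\lambda=p$, and their potentials
$\Pi^\lambda(z):=\int\log|z-\xi|\,\lambda(\xi)\dd m(\xi)$, which are continuous
on $\CC$. On this weak-$*$ compact set the functional
$\int(\log|\phi|-\frac12\Pi^\lambda)\lambda$ is weak-$*$ continuous. Let
$\lambda$ be a minimizer.

Moving mass from $\{\lambda>0\}$ to $\{\lambda<\gamma\}$ cannot decrease the
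functional. Hence there is a constant $c_\phi$ such that, with
\[
 W:=\Pi^\lambda-c_\phi,\qquad U:=W-\log|\phi| ,
\]
we have $U\geq0$ a.e.\ on $\{\lambda>0\}$ and $U\leq0$ a.e.\ on
$\{\lambda<\gamma\}$. By continuity, $U\geq0$ on the support of $\lambda$. Off
this support $U$ is superharmonic, and it is bounded below at infinity because
$\deg\phi\leq p$. The minimum principle gives
\begin{equation}\label{U}
 U\geq0\ \text{ on }\CC,\qquad U=0\ \text{ a.e.\ on }\{\lambda<\gamma\}.
\end{equation}
The set $K:=\{x\in\TT:U(x)=0\}$ is closed and $|\TT\setminus K|\leq p/\gamma$.

For $x\in\TT$ and $0<t<1$, direct calculation gives
\begin{equation}\label{Wder}
 t\,\partial_tW(tx)=\tfrac12\big(p-nP[\lambda](tx)\big),\qquad
 W(x/t)=W(tx)+p\log(1/t),
\end{equation}
where $0\leq P[\lambda]\leq\gamma$. We draw two consequences.

First, every polynomial $q$ of degree at most $p$ satisfies
\begin{equation}\label{lev}
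 |q(x)|^2e^{-2W(x)}\leq\frac1{16}\int|q|^2e^{-2W},\qquad x\in\TT .
\end{equation}
Indeed, reflecting zeros, we may suppose that $q$ has none in $\DD$. Since
$|1-tu|^2\geq t|1-u|^2$ for $|u|\leq1$, we have $|q(x)|^2\leq t^{-p}|q(tx)|^2$.
By \eqref{Wder}, $e^{-2W(x)}\leq t^{-\gamma n}e^{-2W(tx)}$. The function
$|q|^2e^{-2W}$ is subharmonic in $\DD$, so the left-hand side of \eqref{lev} is
at most
\[
 \frac{2t^{-2\gamma n}}{n(1-t)}\int|q|^2e^{-2W}.
\]
For $t=1-1/(\gamma n)$ the factor in front is at most $20\gamma<1/16$.

Second, let $z_i$ be the zeros of $\phi$ in $\DD$, listed with multiplicity, and
put
\[
 \rho_i(z):=\Big|\frac{z-z_i}{1-\overline{z_i}z}\Big|,\qquad
 U_0:=\sum_i\log^+\frac1{2\rho_i}.
\]
By the Poisson--Jensen formula, $U=P[U]+\sum_i\log(1/\rho_i)$ in $\DD$. If
$x\in K$, then $\log|\phi|$ is smooth near $x$, and \eqref{U} and \eqref{Wder}
give
\[
 U(tx)\leq U(tx)+U(x/t)-2U(x)\leq\gamma n\log(1/t)+o(1-t),\qquad t\uparrow1 .
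\]
Dividing by $1-t$ and using Fatou's lemma, we obtain
\begin{equation}\label{julia}
 \frac2n\int\frac{U(\xi)}{|x-\xi|^2}\dd m(\xi)+\sum_iP(z_i,x)\leq\gamma n,
 \qquad x\in K .
\end{equation}
Suppose that $z\in\DD$, $x\in K$ and $|z-x|\leq15(1-|z|)$. Then
$|x-\xi|\leq16|z-\xi|$ for $\xi\in\TT$, and
$|x-z_i|\leq16|1-\overline{z_i}z|$. Also
\[
 \log\frac1{\rho_i}-\log^+\frac1{2\rho_i}\leq1-\rho_i^2
 =\frac{(1-|z|^2)(1-|z_i|^2)}{|1-\overline{z_i}z|^2}.
\]
So \eqref{julia} yields $U(z)\leq U_0(z)+512\gamma n(1-|z|)$, and therefore
\begin{equation}\label{tame}
 U(z)\leq U_0(z)+y(z)/4\qquad\text{if }\dist(z,K)\leq15(1-|z|).
\end{equation}

\smallskip
{\sl Step 2 (curves surrounding the clusters of roots):}
For a dyadic arc $J\subset\TT$, let $\lambda_J:=|J|^{-1}\int_J\lambda$, and
define the box and the cell
\[
 B_J:=\{tx:x\in\overline J,\ 1-|J|/n\leq t<1\},\qquad
 Q_J:=\{z\in B_J:|z|\leq1-|J|/(2n)\}.
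\]
The cells cover $\DD$. Let $\tau$ be one of the $n$ thresholds
$\frac\gamma4(1+\frac jn)$, $j=1,\ldots,n$. The average over these thresholds
will be denoted by $\av_\tau$. The objects below depend on $\tau$.

Let $\cJ$ be the family of maximal dyadic arcs with $\lambda_J>\tau$. They are
disjoint, and
\begin{equation}\label{len}
 \sum_{J\in\cJ}|J|\leq4p/\gamma\leq n/16 .
\end{equation}
The boxes $B_J$, $J\in\cJ$, form a locally finite family in $\DD$. Hence
$\Omega:=\DD\setminus\bigcup_{J\in\cJ}B_J$ is a domain, star-shaped with respect
to $0$. Each $z\in\Omega$ lies in a cell $Q_I$ with $\lambda_I\leq\tau<\gamma$,
and $I$ meets $K$ by \eqref{U}. Consequently,
\begin{equation}\label{cone}
 \dist(z,K)\leq15(1-|z|),\qquad z\in\overline\Omega .
\end{equation}
In particular, $\overline\Omega\cap\TT\subset K$.

Let $\Gamma$ and $\omega$ be $n$ times the Green function and the harmonic
measure of $\Omega$ at $0$, with $\Gamma:=0$ off $\Omega$. Let $\omega_0$ and
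$\omega_1$ be the restrictions of $\omega$ to $\DD$ and $\TT$. By Appendix
\ref{pot}, we have $\Gamma\leq y$ on $\DD$, $\Delta\Gamma=\omega-n\delta_0$,
$\omega_1\leq m$, and
\begin{equation}\label{bal}
 \int P[h]\dd\omega_0=\int h\dd(m-\omega_1)
\end{equation}
for bounded measurable $h$ on $\TT$.

If $|I|\leq n/8$, take a smooth $\chi\geq0$ equal to $1$ on $Q_I$, supported
within distance $|I|/(4n)$ of $Q_I$, with $\int|\Delta\chi|\dd A\leq C$. Then
\begin{equation}\label{cell}
 \omega(Q_I)\leq\int\Gamma\Delta\chi\dd A\leq C|I| .
\end{equation}
For $J\in\cJ$, let $\mathcal N(J)$ consist of the dyadic arcs whose cells meet
$\partial B_J$. They have length at most $2|J|$, and boundedly many have any
given length. Thus
\begin{equation}\label{mass}
 \sum_{I\in\mathcal N(J)}|I|\leq C|J|,\qquad
 \omega_0(\partial B_J)\leq C|J|,\qquad \omega_0(\DD)\leq Cp .
\end{equation}

Let $v$ be a polynomial, $\ell\geq1$ and $M>0$. By subharmonicity and
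\eqref{bal}, $\int|v|^2\dd\omega_0\leq n\|v\|^2$. Together with \eqref{s} and
Jensen's inequality, this gives
\begin{equation}\label{jen}
 \int_B\log^+\frac{|v|}s\dd\omega_0\leq M\log\Big(1+\frac{C\ell\|v\|^2}M\Big)
 \qquad\text{if }\omega_0(B)\leq M\text{ and }y\leq2\ell\text{ on }B .
\end{equation}
The right-hand side is increasing and concave in $M$. Note that $y\leq2|J|$ on
$B_J$ for $J\in\cJ$.

The domain $\Omega$ may contain zeros of $\phi$. To cut them out, put
\[
 \Gamma_2:=\min(\Gamma,4U_0),\qquad \Gamma_1:=\Gamma-\Gamma_2,\qquad
 \mu:=\omega_0-\Delta\Gamma_2 ,
\]
where $U_0:=0$ off $\DD$. The function $\Gamma_2$ has compact support in $\DD$,
and
\begin{equation}\label{G1}
 \Delta\Gamma_1=\omega_1+\mu-n\delta_0 .
\end{equation}
The support $\Sigma$ of $\Gamma_1$ lies in $\overline\Omega$ and carries $\mu$.
On $\Sigma\cap\DD$ we have $4U_0\leq y$, so \eqref{tame} and \eqref{cone} give
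\begin{equation}\label{half}
 U\leq y/2\qquad\text{on }\Sigma\cap\DD .
\end{equation}
Since also $\Sigma\cap\TT\subset K$, the polynomial $\phi$ has no zeros on
$\Sigma$.

We claim that $\mu$ is a finite signed measure and
\begin{equation}\label{mu}
 |\mu|(\DD)\leq Cp,\qquad \int P[h]\dd|\mu|\leq C\int h
 \quad\text{for bounded measurable }h\geq0 .
\end{equation}
For this, discard those $z_i$ for which the disc $\{\rho_i\leq1/2\}$ misses
$\overline\Omega$. This does not change $\Gamma_2$. For the remaining zeros, put
$R:=\sum_i\max(\log\rho_i,-\log2)$. Then $\Delta R$ is the sum of the harmonic
measures of these discs at the points $z_i$. The function
\[
 \Gamma_1-y+4R=\max\Big(\Gamma-y+4\sum_i\log\rho_i,\ -y+4R\Big)
\]
is subharmonic in $\DD$, so $\mu$ is a signed measure with $\mu\geq-4\Delta R$.
Hence $|\mu|\leq\mu+8\Delta R$. Harmonic functions integrate to zero against
$\Delta\Gamma_2$, and therefore
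\[
 \int P[h]\dd|\mu|\leq\int P[h]\dd\omega_0+8\sum_iP[h](z_i).
\]
Taking $h=1$ and using \eqref{mass} gives the first part of \eqref{mu}.

By \eqref{cone}, each remaining zero satisfies $\dist(z_i,K)\leq C(1-|z_i|)$.
Given $\xi\in\TT$, let $x$ be a point of $K$ nearest to $\xi$. Then
$|x-z_i|\leq C|\xi-z_i|$ for all $i$, so \eqref{julia} gives
$\sum_iP(z_i,\xi)\leq C\sum_iP(z_i,x)\leq Cn$. With \eqref{bal}, this proves the
second part of \eqref{mu}.

\smallskip
{\sl Step 3 (two uniform bounds on the circle):}
Let $\cL$ be the real vector space of the functions $\alpha=(a,b):\TT\to\CC^2$ of
the form
\begin{equation}\label{ab}
 a=e^{-U}\frac q\phi,\qquad b=e^{-U}\frac{z^nr}{\sqrt n\,\phi},
\end{equation}
where $q$ and $r$ are real polynomials with $\deg q\leq p$, $q(0)=0$ and
$\deg r<p$. (They are defined off the zeros of $\phi$.) We equip $\cL$ with the
norm $(\int|\alpha|^2)^{1/2}$ and the corresponding Lebesgue measure. Its
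dimension is $2p$. Put
\[
 \Lambda(\alpha):=\int\log(1+|\alpha|^2),\qquad
 \kappa:=\frac1{1+|\alpha|^2},\qquad \zeta:=\frac Z{\sqrt n}.
\]

First we show that
\begin{equation}\label{vol}
 \int_\cL e^{-\Lambda(\alpha)/4}\dd\alpha\leq(4\pi)^{2p}.
\end{equation}
Write the four real coordinates of $\alpha(x)$ as $l_j(x)\langle\alpha,u_j(x)\rangle$,
with $l_j(x)\geq0$ and unit vectors $u_j(x)\in\cL$. Then
$\sum_j\int l_j^2\,u_j\otimes u_j$ is the identity, and $l_j^2\leq1/16$ by
\eqref{lev}. By concavity of the logarithm,
\[
 \frac{\Lambda(\alpha)}4\geq\frac1{16}\sum_j\int\log\big(1+l_j^2\langle\alpha,u_j\rangle^2\big)
 \geq\sum_j\int l_j^2\log\Big(1+\frac{\langle\alpha,u_j\rangle^2}{16}\Big).
\]
Now Theorem \ref{BL} with $f(t)=(1+t^2/16)^{-1}$ gives \eqref{vol}.

Define
\begin{align*}
 S(\alpha)&:=\int\Big((1-\kappa-\kappa\re a)(|\zeta|^2-1)-\kappa\re(b\overline\zeta)\Big),\\
 T_1(\alpha)&:=\frac{\Lambda(\alpha)}4-\int|a\zeta+b|^2,\qquad
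 T_2(\alpha):=\frac{S(\alpha)}{12}-C_0\Lambda(\alpha).
\end{align*}
We claim that, for a sufficiently large absolute constant $C_0$,
\begin{equation}\label{T}
 \EE_\vt e^{T_j(\alpha)}\leq e^{-\Lambda(\alpha)/4},\qquad\alpha\in\cL,\quad j=1,2 .
\end{equation}

Let $H$ be the symmetric matrix of the quadratic form $Z\mapsto\int|a\zeta|^2$ on
$\RR^n$. Completing the square, we get
\[
 \EE_\vt e^{-\int|a\zeta+b|^2}=\det(\bI+2H)^{-1/2}
 \exp\Big\{-\min_{Z\in\RR^n}\int\big(\tfrac12|\zeta|^2+|a\zeta+b|^2\big)\Big\}.
\]
Minimizing pointwise, we see that the minimum is at least
$\int|b|^2/(1+2|a|^2)$. Further, Szeg\H{o}'s inequality
$\log\det(\bI+2H)\geq\int\log(1+2|a|^2)$ holds. To see it, regard an orthonormal
eigenbasis $e_1,\ldots,e_n$ of $H$ as polynomials, apply Jensen's inequality with
the probability measures $|e_k|^2\dd m/n$, and use $\sum_k|e_k|^2=n$ on $\TT$.
Since
\[
 \tfrac12\log(1+2|a|^2)+\frac{|b|^2}{1+2|a|^2}\geq\tfrac12\log(1+2|\alpha|^2),
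\]
we obtain \eqref{T} for $j=1$.

Next, $S(\alpha)$ is the sum of a centred quadratic form and a linear form in
$Z$. We have $\kappa|\alpha|\leq1/2$ and
$\kappa^2|\alpha|^2\leq1-\kappa\leq\log(1+|\alpha|^2)$. So, by Parseval's
identity, the Toeplitz matrix of the quadratic form has operator norm at most
$3/2$ and squared Hilbert--Schmidt norm at most $4\Lambda(\alpha)$, and the linear
form has variance at most $\Lambda(\alpha)$. If $N$ is standard normal and
$|t|\leq1/4$, then $\EE e^{t(N^2-1)}\leq e^{2t^2}$. By diagonalization and the
Cauchy--Schwarz inequality, $\EE_\vt e^{S(\alpha)/12}\leq e^{C\Lambda(\alpha)}$,
which proves \eqref{T} for $j=2$.

Put $Y_j:=\sup_{\alpha\in\cL}T_j(\alpha)\geq0$ and
$\Xi_j:=\int_\cL e^{T_j}\dd\alpha$. Let $\eta$ be a standard Gaussian element of
$\cL$, independent of the observations. Its density is at most $1$, so Jensen's
inequality gives $\EE_\eta T_j(\alpha+\eta)\leq\log\Xi_j$ for every $\alpha$. The
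integrand in $T_j$ at a point $x$ is a smooth function of $\alpha(x)\in\RR^4$ whose
Hessian is bounded by $C(1+|\zeta(x)|^2)$. Taylor's formula yields
\[
 Y_j\leq\log^+\Xi_j+C\int(1+|\zeta|^2)k,\qquad
 k(x):=\EE|\eta(x)|^2,\qquad \int k=2p .
\]
By \eqref{vol} and \eqref{T}, $\EE_\vt\Xi_j\leq C^p$. Together with \eqref{mom},
this shows that $Y_1$ and $Y_2$ are of order $p$ under $\PP_\vt$.

\smallskip
{\sl Step 4 (definition of the estimator):}
For $J\in\cJ$, put
\[
 H_J(Z):=\sum_{I\in\mathcal N(J)}|I|\sup_{Q_I}\log^+\frac{|Z|}s .
\]
We measure how atypical the residuals at $\vt$ are by
\[
 Y(\vt):=p+Y_1+Y_2+\int_{\TT\setminus K}|\zeta|^2
 +\av_\tau\bigg(\int\Big|\log\frac{|Z|}s\Big|\dd(|\mu|+\omega_0)
 +\sum_{J\in\cJ}H_J(Z)\bigg).
\]
For each $\vt$, this is a measurable function of the observations with values in
$[p,\infty]$. By subharmonicity, $\sup_{Q_I}|Z|^2/s^2$ is at most a constant
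times the area average of $|Z|^2/s^2$ over a slightly larger cell, so its
expectation is bounded. Hence Step 3, \eqref{mom}, \eqref{len}, \eqref{mass} and
\eqref{mu} show that $Y(\vt)$ is of order $p$ under $\PP_\vt$.

Fix an enumeration of $\mathbb Q^p$, and let $\tvt$ be its first element satisfying
\[
 Y(\tvt)\leq1+\inf_{u\in\mathbb Q^p}Y(u).
\]
In Steps 5--7 we prove the deterministic inequality
\begin{equation}\label{key}
 \|Z_{\vt'}-Z_\vt\|^2\leq C\big(Y(\vt)+Y(\vt')\big),\qquad\vt,\vt'\in\RR^p,
\end{equation}
whenever $X_1\neq0$. For rational $\vt$, it gives $L_n(\tvt,\vt)\leq CY(\vt)$, and
hence the required bound. The loss and the density of the observations are
continuous in $\vt$, so Fatou's lemma extends the bound to every
$\vt\in\RR^p$. In proving \eqref{key}, we may suppose that its right-hand side
is finite.

\smallskip
{\sl Step 5 (a bound for the score):}
Write $Y:=Y(\vt)$ and
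\[
 \cP(v):=\av_\tau\int\log^+\frac{|v|}s\dd\omega_0 .
\]
We show that
\begin{equation}\label{score}
 -\langle Z,v\rangle\leq\tfrac18\|v\|^2+C\big(Y+\cP(v)\big),\qquad v\in V .
\end{equation}
It is enough to prove this with a constant $C_1\geq1$ in place of $1/8$, since we
can then apply it to $v/(8C_1)$.

Let $v=[qX]_n$, take $r$ from \eqref{rel}, and define $\alpha=(a,b)$ by
\eqref{ab}. Then $a\zeta+b=e^{-U}v/\sqrt n$ on $\TT$. Since $U\geq0$, the
definition of $Y_1$ gives
\begin{equation}\label{Lam}
 \Lambda:=\Lambda(\alpha)\leq4(\|v\|^2+Y).
\end{equation}
We split $v/\sqrt n=\kappa(a\zeta+b)+(1-\kappa e^{-U})v/\sqrt n$ and use
$(1-\kappa e^{-U})^2\leq\mathbf 1_{\TT\setminus K}+1-\kappa$. This gives
\begin{equation}\label{split}
\begin{aligned}
 -\langle Z,v\rangle
 &\leq\|v\|^2+\int_{\TT\setminus K}|\zeta|^2+S(\alpha)+\int(1-\kappa)-\int\kappa\re a\\
 &\leq C(\|v\|^2+Y)-\int\kappa\re a .
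\end{aligned}
\end{equation}

To bound the last term, put $g:=q/\phi$ and
$F(u):=\log\big((1+|1+u|^2)/2\big)$, $u\in\CC$. This function is smooth and
subharmonic, $F(0)=0$, and
\begin{equation}\label{F}
 |F(u)-F(u')|\leq2\log(1+|u-u'|).
\end{equation}
Considering the cases $|\alpha|\leq1$ and $|\alpha|>1$ separately, we see that
$F(a)\leq\kappa\re a+C\log(1+|\alpha|^2)$. On the support of $\omega_1$ we have
$U=0$, so $a=g$ there. The measure $m-\omega_1$ has mass $\omega_0(\DD)\leq Cp$.
Thus, for each threshold $\tau$,
\begin{equation}\label{tr1}
 -\int\kappa\re a\leq C(p+\Lambda)-\int F(g)\dd\omega_1 .
\end{equation}
The function $F(g)$ is smooth and subharmonic near $\Sigma$, and it vanishes at
$0$. Since $\Gamma_1\geq0$, \eqref{G1} gives
\begin{equation}\label{tr2}
 -\int F(g)\dd\omega_1\leq\int F(g)\dd\mu .
\end{equation}

We now replace $g$ by $v/Z$, which is defined $(|\mu|+\omega_0)$-a.e.\ because
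$Y<\infty$. Put $h:=\log^+|b|$, so that $\int h\leq\Lambda$. By subharmonicity,
$|r|e^{-W}\leq\sqrt n\,e^{P[h]}$ in $\DD$. Hence \eqref{rel}, \eqref{half} and
\eqref{s} show that, on $\Sigma\cap\DD$,
\[
 \Big|g-\frac vZ\Big|=\frac{e^{-y+U}|r|e^{-W}}{|Z|}
 \leq\frac{e^{-y/2}\sqrt n\,e^{P[h]}}{|Z|}\leq Ce^{P[h]}\frac s{|Z|}.
\]
Let $Y_\tau:=\int|\log(|Z|/s)|\dd(|\mu|+\omega_0)$. By \eqref{F} and \eqref{mu},
\begin{equation}\label{tr3}
 \int F(g)\dd\mu\leq\int F(v/Z)\dd\mu+C(p+\Lambda+Y_\tau).
\end{equation}

Recall that $\mu=\omega_0-\Delta\Gamma_2$. By \eqref{F} and \eqref{mass},
\begin{equation}\label{tr4}
 \int F(v/Z)\dd\omega_0\leq2\int\log^+\frac{|v|}s\dd\omega_0+C(p+Y_\tau).
\end{equation}
Further, $F(v/Z)=N-2\log|Z|$, where $N:=\log((|Z|^2+|Z+v|^2)/2)$ is subharmonic.
Since $\Gamma_2\geq0$, we have $\int N\dd(\Delta\Gamma_2)\geq0$. (Add
$\varepsilon$ under the logarithm and let $\varepsilon\downarrow0$. Dominated
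convergence applies because $Y_\tau<\infty$.) Therefore, by \eqref{s},
\begin{equation}\label{tr5}
\begin{aligned}
 -\int F(v/Z)\dd(\Delta\Gamma_2)
 &\leq2Y_\tau+2\int\Gamma_2\,\Delta\log s\dd A\\
 &\leq2Y_\tau+C\int_\DD\frac{U_0}{(1-|z|^2)^2}\dd A\leq2Y_\tau+Cp .
\end{aligned}
\end{equation}
In the last inequality, each of the at most $p$ terms of $U_0$ contributes the
same finite constant, by M\"obius invariance. Combining
\eqref{tr1}--\eqref{tr5}, averaging over $\tau$, and using \eqref{Lam} and
\eqref{split}, we obtain \eqref{score}.

\smallskip
{\sl Step 6 (two parameters give almost the same curves):}
Now take $\vt$ and $\vt'$, and mark the objects belonging to $\vt'$ with a prime.
Let $v:=Z'-Z=[(\phi'-\phi)X]_n$, and put
\[
 D:=\sqrt{p\,(\|v\|^2+Y+Y')}\geq p .
\]
Let $d_k:=\int(\lambda-\lambda')\xi^k\dd m(\xi)$ for $k\in\mathbb Z$, so $d_0=0$.
The Fourier series of the logarithmic kernel gives
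\[
 \cE:=\sum_{k\neq0}\frac{|d_k|^2}{2|k|}=\int(W'-W)(\lambda-\lambda').
\]
Where $\lambda>\lambda'$, we have $\lambda'<\gamma$, so $W'=\log|\phi'|$ a.e.\ by
\eqref{U}. Hence, on this set,
\[
 W'-W=\log(|\phi'|e^{-W})\leq\log(1+|a|),
\]
where $a$ is given by \eqref{ab} with $q=\phi'-\phi$. By \eqref{Lam}, this set
contributes at most $p+\Lambda\leq C(\|v\|^2+Y)$ to $\cE$. The set
$\{\lambda<\lambda'\}$ is treated symmetrically. Thus
\begin{equation}\label{energy}
 p\,\cE\leq CD^2 .
\end{equation}

Fix a dyadic length $\ell\geq1$. Let $\mathcal I_\ell$ be the set of dyadic arcs
$I$ of length $\ell$ with $\max(\lambda_I,\lambda'_I)>\gamma/4$. Their number
$N_\ell$ is at most $Cp/\ell$. On each $I\in\mathcal I_\ell$, let $\chi$ be equal
to the sign of $\lambda_I-\lambda'_I$, except that it decays linearly to zero on
the two end pieces of $m$-measure $1/2$. Put $\chi:=0$ elsewhere. With respect to
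$m/n$, the squared $L^2$ norms of $\chi$ and of its angular derivative are at
most $N_\ell\ell/n$ and $N_\ell n$. So its Fourier coefficients satisfy
$\sum_k|k||\chi_k|^2\leq N_\ell\sqrt\ell$. By the Cauchy--Schwarz inequality and
\eqref{energy},
\begin{equation}\label{dens}
\begin{aligned}
 \sum_{I\in\mathcal I_\ell}|I|\,|\lambda_I-\lambda'_I|
 &\leq N_\ell+\int\chi(\lambda-\lambda')\\
 &\leq N_\ell+\sqrt{2N_\ell\cE}\,\ell^{1/4}\leq CD\ell^{-1/4}.
\end{aligned}
\end{equation}

If $J\in\cJ\setminus\cJ'$, then $\tau$ lies between $\lambda_I$ and $\lambda'_I$
for some dyadic arc $I\supseteq J$, and this arc belongs to $\mathcal I_{|I|}$.
For a given $I$, the proportion of such thresholds is at most
$4|\lambda_I-\lambda'_I|/\gamma+1/n$. The terms $1/n$ contribute
$\sum_{I\in\mathcal I_\ell}|I|/n\leq Cp/\ell$ at length $\ell$. Summing
\eqref{dens} over all dyadic lengths from $\ell$ upwards, we conclude that
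\begin{equation}\label{unm}
 \av_\tau\sum_{J\in\cJ\setminus\cJ',\ |J|=\ell}|J|\leq CD\ell^{-1/4},\qquad\ell\geq1 .
\end{equation}

\smallskip
{\sl Step 7 (proof of \eqref{key}):}
The measure $\omega_0$ is carried by the sets $\partial B_J$, $J\in\cJ$. We bound
$\cP(v)$ by dividing the arcs into three groups.

If $J\in\cJ\cap\cJ'$, then $|v|\leq|Z|+|Z'|$, \eqref{cell} and \eqref{mass} give
\[
 \int_{\partial B_J}\log^+\frac{|v|}s\dd\omega_0\leq C\big(|J|+H_J(Z)+H_J(Z')\big).
\]
These arcs contribute at most $C(Y+Y')$.

The remaining arcs with $|J|<1$ contribute at most $Cp\log(2+\|v\|^2/p)$, by
\eqref{mass} and \eqref{jen}.

By \eqref{mass}, \eqref{unm} and the concavity of the bound \eqref{jen} in $M$,
the remaining arcs with $|J|\geq1$ contribute at most
\[
 \sum_{\ell\geq1}CD\ell^{-1/4}\log\Big(1+\frac{C\ell^{5/4}\|v\|^2}{D}\Big)
 \leq CD\log\Big(2+\frac{\|v\|^2}p\Big),
\]
where the sum is over dyadic lengths.

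The same bounds hold for $\cP'(-v)$. We have
$\|v\|^2=-\langle Z,v\rangle-\langle Z',-v\rangle$, and the space $V$ is the same
for both parameters. Applying \eqref{score} to each of the two terms, we get
\[
 \|v\|^2\leq\tfrac14\|v\|^2+C(Y+Y')
 +C\sqrt{p\,(\|v\|^2+Y+Y')}\,\log\Big(2+\frac{\|v\|^2}p\Big).
\]
The last term is at most
$\frac14(\|v\|^2+Y+Y')+Cp\log^2(2+\|v\|^2/p)$, and
$Cp\log^2(2+\|v\|^2/p)\leq\frac14\|v\|^2+C'p$ with another absolute constant
$C'$. Since $Y\geq p$, this proves \eqref{key}.
\proofend

\medskip
\noindent\textbf{Proof of part (ii) of Theorem \ref{main}.}
Give $\vt$ the prior $\mathcal N_p(0,\bI/n)$. The posterior is Gaussian with
covariance matrix $(\bG_n+n\bI)^{-1}$, so every estimator has Bayes risk at least
$\EE\tr\bG_n(\bG_n+n\bI)^{-1}$.

Let $\mathbf X$ and $\mathbf Z$ be the $n\times p$ matrices with columns
$[z^jX]_n$ and $[z^jZ_\vt]_n$, $j=1,\ldots,p$. Then
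$\bG_n=\mathbf X^\top\mathbf X$ and $\mathbf Z=\mathbf T\mathbf X$, where
$\mathbf T$ is the matrix of $u\mapsto[\phi_\vt u]_n$.

For $\mathbf M:=\mathbf Z^\top\mathbf Z/n$ we have $\EE\tr\mathbf M\geq p/2$ and
$\EE\tr\mathbf M^2\leq3p+p^2/n\leq4p$. If $N_1$ is the number of eigenvalues of
$\mathbf M$ that are at least $1/4$, then $p/2\leq p/4+(4p\EE N_1)^{1/2}$, so
$\EE N_1\geq p/64$. The squared Hilbert--Schmidt norm of $\mathbf T-\bI$ is at
most $n\|\vt\|^2$, which has mean $p$. So the number $N_2$ of singular values of
$\mathbf T$ exceeding $17$ satisfies $\EE N_2\leq p/256$.

By the inequality for singular values of a product, $\mathbf X$ has at least
$N_1-N_2$ singular values not smaller than $\sqrt n/34$. Hence the Bayes risk is
at least $c\EE(N_1-N_2)\geq cp$.
\proofend

\medskip
\noindent\textbf{Proof of Theorem \ref{LSE}.}
For part (i) we may suppose that $p$ is large. Write $Z:=Z_\vt$, and put
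\[
 \varepsilon:=\frac p{100n},\qquad O:=\{z\in\DD:|z-1|<\varepsilon\}.
\]

\smallskip
{\sl Step 1 (zeros of $Z$ near $1$):}
Almost surely $Z$ has no zeros on $\partial O$. Let $B$ be the Blaschke product
of its zeros in $O$. Take $z=(1-\varepsilon/2)e^{it}$ with
$|t|\leq\varepsilon/4$, and let $\nu_z$ be the harmonic measure of $O$ at $z$.
Since $|z-1|\leq3\varepsilon/4$, comparison with the half-disc
$\{\re u<1,\ |u-1|<\varepsilon\}$ shows that $\nu_z(\TT)\geq c$. The function
$\log|Z/B|$ is harmonic in $O$ and $|B|\leq1$, so
\[
 \log\frac1{|B(z)|}\geq\int\log|Z|\dd\nu_z-\log|Z(z)| .
\]
We have $s^2=n$ on $\TT$, $s^2\geq c/\varepsilon$ on $\partial O$, and
$s(z)^2\leq2/\varepsilon$. By \eqref{mom}, the right-hand side is therefore at
least $c\log p-\xi(z)$, where $\xi(z)\geq0$ and $\EE\xi(z)\leq C$.

The function $\log(1/|B|)$ is non-negative and superharmonic. Integrate it over
the circle of radius $1-\varepsilon/2$, keep only the arc $|t|\leq\varepsilon/4$,
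and apply Markov's inequality. With probability at least $1-C/\log p$, this gives
\[
 \log\frac1{|B(0)|}\geq c_1\varepsilon\log p ,
\]
where $c_1\in(0,1]$ is an absolute constant. Each zero contributes at most
$2\varepsilon$ to the left-hand side. On this event we can thus select zeros
$u_1,\ldots,u_k$, forming a family closed under conjugation, such that
\[
 c_1\varepsilon\log p\leq\sum_i\log\frac1{|u_i|}\leq c_1\varepsilon\log p+4\varepsilon .
\]

\smallskip
{\sl Step 2 (reflecting the zeros):}
The function
\[
 f(z):=\prod_i\frac{1-\overline{u_i}z}{1-z/u_i}
\]
has real coefficients, $f(0)=1$, and $|f|=\prod_i|u_i|$ on $\TT$. Since $fZ$ is a
polynomial of degree less than $n$, we get
\begin{equation}\label{gain}
 \|fZ\|^2\leq p^{-cp/n}\|Z\|^2 .
\end{equation}
In the variable $w=z/(1-z)$, the $i$-th factor of $f$ equals
\[
 1+\frac{(1-|u_i|^2)w}{u_i-(1-u_i)w}.
\]
For $|w|\leq1/(4\varepsilon)$, its modulus is at most
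$1+\varepsilon^{-1}\log(1/|u_i|)$, so $|f|\leq e^4p$ there. By Cauchy's estimate,
$f=1+\sum_{j\geq1}f_jw^j$ with $|f_j|\leq e^4p(4\varepsilon)^j$.

Put $v_j:=[w^jZ]_n$, which is zero for $j\geq n$. For $1\leq j\leq p$ we have
$v_j=[z^j(1-z)^{p-j}X]_n\in V$. The coefficient of $z^k$ in $w^j$ is
$\binom{k-1}{j-1}$, whence
\[
 \EE\|v_j\|^2=\EE\langle Z,v_j\rangle^2\leq\Big(\frac{n^j}{(j-1)!}\Big)^2 .
\]
Write $fZ=Z+v+v^*$ with $v:=\sum_{j\leq p}f_jv_j\in V$ and
$v^*:=\sum_{j>p}f_jv_j$. Then
\[
 \|Z+v\|^2\leq\|fZ\|^2+2|\langle Z,v^*\rangle|+2\|v\|\,\|v^*\| .
\]
We use the non-random bounds for $|f_j|$ and the identity $4\varepsilon n=p/25$.
They show that $\|v\|$ is dominated by a random variable with mean at most
$Cp^2e^{p/25}$, and $\|v^*\|+|\langle Z,v^*\rangle|$ by one with mean at most
\[
 Cp\sum_{j>p}\frac{(p/25)^j}{(j-1)!}\leq Cp^2\,9^{-p}.
\]
By Markov's inequality, $\|Z+v\|^2\leq\|fZ\|^2+1$ outside a further event of
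probability at most $C/p$. Now \eqref{gain} and Lemma \ref{basic} yield part (i).

\smallskip
{\sl Step 3 (the worst-case risk):}
For large $p$, the lower bound in part (ii) follows from part (i), since
$1-e^{-x}\geq\min(1,x)/2$ for $x\geq0$ and $\PP(\|Z\|^2<n/2)\leq C/n$. For
bounded $p$ it follows from part (ii) of Theorem \ref{main}.

For the upper bound, let $\vt$ be arbitrary and $L:=L_n(\hvt,\vt)$. Since
$L\leq\|Z_\vt\|^2$, we have $\EE_\vt L\leq n$, and we may suppose that
$n\geq64p/\gamma$. For $v:=Z_{\hvt}-Z_\vt$ we have
$L=\|v\|^2=-\langle Z_\vt,v\rangle$. By \eqref{len}, \eqref{mass} and \eqref{jen}
with $\ell$ and $M$ of order $p$, we get $\cP(v)\leq Cp\log(1+CL)$. So
\eqref{score} gives $L\leq C(Y(\vt)+p\log p)$, and it remains to take
expectations.
\proofend

\appendix
\bigskip
\noindent{\bf\Large Appendices}

\section{The Brascamp--Lieb inequality}

\begin{Thm}\label{BL}
Let $\nu$ be a finite measure on the unit sphere of $\RR^d$ such that
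$\int u\otimes u\dd\nu(u)$ is the identity, and let $f:\RR\to(0,\infty)$ be
continuous and integrable. Then
\[
 \int_{\RR^d}\exp\Big\{\int\log f(\langle x,u\rangle)\dd\nu(u)\Big\}\dd x
 \leq\Big(\int_\RR f(t)\dd t\Big)^d .
\]
\end{Thm}

For finitely supported $\nu$ this is the form due to Ball \cite{Bal}. Every $\nu$
as above is a weak limit of finitely supported measures with the same property,
so the general case follows from Fatou's lemma. See also Barthe \cite{Bar}.

\section{Facts from potential theory}\label{pot}

The following facts can be found in Ransford \cite[Chapters 3 and 4]{Ran}.

Let $\Omega\subset\DD$ be a simply connected domain containing $0$. Let $G$ be
its Green function with pole at $0$, extended by zero, and let $\nu$ be its
harmonic measure at $0$. Then $G$ is continuous on $\CC\setminus\{0\}$, we have
$G\leq\log(1/|z|)$ on $\DD$, and $\Delta G=\nu-\delta_0$ with our normalization of
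$\Delta$. Further, $\int h\dd\nu=h(0)$ if $h$ is harmonic in $\DD$ and continuous
on $\overline\DD$. Applied to Poisson integrals, this shows that
\[
 \frac mn=\nu|_\TT+\Big(\int_\DD P(z,\cdot)\dd\nu(z)\Big)\frac mn ,
\]
which gives \eqref{bal}.

If $q\neq0$ is a polynomial with zeros $z_i$ in $\DD$, then the Poisson--Jensen
formula reads
\[
 \log|q(z)|=P[\log|q|](z)+\sum_i\log\Big|\frac{z-z_i}{1-\overline{z_i}z}\Big|,
 \qquad z\in\DD .
\]

Finally, let $E\subset\CC$ be a compact set of positive capacity. A superharmonic
function on $\CC\setminus E$ that is bounded below, and has non-negative lower
limits at the boundary points of $E$, is non-negative.

\end{document}
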